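\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pd}[2]{\frac{\partial #1}{\partial #2}}

\begin{document}

\title{A Short Proof of Global Exponential Regulation for Parameter-Varying Strict-Feedback Systems with Unknown Control Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye, Wu, Zhao and Song gave two adaptive controllers, for known and for unknown control direction, that drive a smooth strict-feedback system to zero at an assigned exponential rate. The parameters vary in a ball of known radius. The control coefficient has constant sign, stays away from zero, and is bounded if its sign is unknown. We prove both of their theorems by one self-contained argument, for their own controllers, with two misprints corrected and their mean-value factorizations made explicit. The two controllers are instances of one gain law, and all their signals extend smoothly to $t=\infty$ in scaled coordinates. One nonincreasing function and one compact set then give every conclusion. We also give a still shorter proof that the control objective is achievable. It uses a different, memoryless feedback and no Lyapunov function, and needs neither knowledge of the radius or the sign nor an upper bound on the control coefficient.
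\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} backstepping with tuning functions \cite{KKK} regulates strict-feedback systems whose parameters are unknown constants. Its basic form needs the control direction and, without persistent excitation, assigns no rate of convergence. These restrictions were first lifted separately.

For time-varying parameters, Chen and Astolfi \cite{CA} introduced the congelation of variables, in which one estimates a constant center and dominates the deviation from it by nonlinear damping. For the rate, Song, Zhao and Krstic \cite{SZK} used exponentially growing weights; adaptive exponential stabilization had appeared earlier in high-gain control \cite{Log}. Time-invariant designs with uniform estimates, for constant parameters, are given in \cite{KAK}.

Unknown control directions are handled by the oscillating gains of Nussbaum \cite{Nus} and of Willems and Byrnes \cite{WB}; see the survey \cite{BIRs}. Chen \cite{Chen} identified an enhanced class of such gains that tolerates time-varying control coefficients. Nonlinear PI control \cite{OAB} and funnel control \cite{BIR} use oscillating functions without parameter estimation.

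Ye, Wu, Zhao and Song \cite{YWZS} treat the three difficulties together. Theirs is the only proof of their theorems that we know, and we refer throughout to its arXiv version. For known direction, it splits the input term into three parts, puts the error in an estimated reciprocal gain into the Lyapunov function, and checks a sign in two cases. The same splitting is used in \cite{YS}. For unknown direction, it takes a second Lyapunov function and quotes a boundedness lemma from \cite{Chen}. The controller signals, which contain powers of $e^{\lambda t}$, are then bounded one after another, and convergence of the estimates is referred to \cite{Kr}.

Our contributions are as follows.
\begin{itemize}
\item We reduce both theorems of \cite{YWZS}, under their Assumptions 1--3 and the conventions of Remarks \ref{rem:ass} and \ref{rem:conv}, to one proposition. The known-direction controller is the Nussbaum controller with an affine function in place of the oscillating one. The splitting, the extra Lyapunov term and the second analysis are therefore unnecessary.
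\item We bound all signals at once. They are smooth in the scaled state, the estimate and $e^{-\lambda t}$, including at the value $0$ of the last variable, so compactness suffices. No stability or convergence lemma is quoted, and existence of the solution for all time is part of the proof.
\item If the controller may be chosen freely, adaptation can be dropped. A memoryless feedback gives the same decay for all bounded parameters and all control coefficients of constant, unknown sign that stay away from zero.
\end{itemize}
For the adaptive controllers we keep the skew-symmetric error system of \cite{KKK}, the function $V$ and the damping estimates of \cite{CA,YWZS}, and the classical argument that a gain cannot cross a level at which $V$ would be negative \cite{Nus,WB,Chen}.

Section \ref{sec:pre} contains the assumptions and two elementary lemmas. Section \ref{sec:idea} explains the ideas in simple cases and is not used later. The theorems are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:con} concludes.

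\textit{Notations:} We write $\underline{x}_i=[x_1,\dots,x_i]^\top$ and $x=\underline{x}_n$, and likewise for other vectors. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices. Gradients are rows, smooth means $\mathcal{C}^\infty$, and $f^{\pm}=\max\{0,\pm f\}$. Throughout, $\lambda>0$ is the assigned rate and
\begin{equation}\label{scale}
\mu=e^{\lambda t},\qquad \nu=1/\mu,\qquad y=\mu x .
\end{equation}

\section{Preliminaries}\label{sec:pre}

\subsection{System Description \& Assumptions}
The plant is
\begin{equation}\label{plant}
\begin{aligned}
\dot x_i&=\phi_i^\top(\underline{x}_i)\theta(t)+x_{i+1},\qquad 1\le i<n,\\
\dot x_n&=\phi_n^\top(x)\theta(t)+b(t)u,
\end{aligned}
\end{equation}
with known smooth $\phi_i:\mathbb{R}^i\to\mathbb{R}^q$ such that $\phi_i(0)=0$. The unknown functions $\theta$ and $b$ are measurable and locally bounded, for instance piecewise continuous. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Each closed loop below is smooth in its state. It therefore has a unique maximal solution, which exists for all $t\ge0$ if it is bounded.

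\begin{assumption}\label{A1}
There are a known $\delta\ge0$ and an unknown $\ell\in\mathbb{R}^q$ with $|\theta(t)-\ell|\le\delta$ for all $t$.
\end{assumption}

\begin{assumption}\label{A2}
There are a known $\sigma\in\{-1,1\}$ and an unknown $\underline b>0$ with $\sigma b(t)\ge\underline b$ for all $t$.
\end{assumption}

\begin{assumption}\label{A3}
There are unknown $\sigma\in\{-1,1\}$ and $\bar b\ge\underline b>0$ with $\underline b\le\sigma b(t)\le\bar b$ for all $t$.
\end{assumption}

\subsubsection*{Control Objective}
From every initial state, the solution should exist on $[0,\infty)$, keep all controller signals bounded, and satisfy $|x(t)|\le Ne^{-\lambda t}$ for some $N$.

\begin{remark}\label{rem:ass}
These are the assumptions of \cite{YWZS}, where $\delta$ is written $\delta_{\Delta_\theta}$. The compact range of $b$ in Assumption \ref{A3} excludes zero, as in \cite[Lemma 1]{YWZS}. The decay estimate is the definition of global exponential stability in \cite[Theorems 1 and 2]{YWZS}. There and here, $N$ depends on the plant and the initial data and need not be proportional to $|x(0)|$.
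\end{remark}

\subsection{Gain Functions \& Corresponding Lemma}
\begin{definition}\label{def:adm}
A smooth $g:[0,\infty)\to\mathbb{R}$ is \emph{admissible} for $b$ if some $H\in\mathcal{C}^1[0,\infty)$ satisfies, for all $t,r\ge0$,
\begin{equation}\label{adm}
1+b(t)g(r)\le H'(r),\qquad \liminf_{r\to\infty}H(r)=-\infty .
\end{equation}
\end{definition}

\begin{definition}[\cite{Chen}]
A smooth $\cN:[0,\infty)\to\mathbb{R}$ is an \emph{enhanced Nussbaum function} if $I_\pm(r)=\int_0^r\cN^\pm$ satisfy, for both choices of sign,
\[
\lim_{r\to\infty}\frac{I_\pm(r)}{r}=\infty,\qquad
\limsup_{r\to\infty}\frac{I_\pm(r)}{I_\mp(r)}=\infty .
\]
\end{definition}

\begin{lemma}\label{lem:N}
Under Assumption \ref{A3}, every enhanced Nussbaum function is admissible.
\end{lemma}

\textit{Proof:} Replacing $(b,\cN)$ by $(-b,-\cN)$ if necessary, let $\sigma=1$. Then $H(r)=r+\bar bI_+(r)-\underline bI_-(r)$ satisfies $1+b\cN\le H'$. Along a sequence $r\to\infty$ with $I_+/I_-\to0$, we have $H/I_-\to-\underline b$ and $I_-\to\infty$. \hfill$\blacksquare$

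\subsection{Regular Functions \& Corresponding Lemma}
\begin{definition}
A function of $(x,\hat\theta,\mu)\in\mathbb{R}^n\times\mathbb{R}^q\times[1,\infty)$ is \emph{regular} if, written in the variables $(y,\hat\theta,\nu)$, it extends smoothly to $\mathbb{R}^n\times\mathbb{R}^q\times[0,1]$. The class of regular functions is $\cR$, and
\[
\cM=\{f:\ \mu f\in\cR,\ \ f(0,\hat\theta,\mu)\equiv0\}.
\]
Vectors and matrices are treated entrywise.
\end{definition}

Both classes are closed under addition and under multiplication by elements of $\cR$. The class $\cR$ contains $\nu$ and every smooth function of $(x,\hat\theta)$, and $\cM\subset\cR$. Moreover $x_j,\phi_j\in\cM$, because
\begin{equation}\label{muphi}
\mu\phi_j(\underline{x}_j)=\int_0^1D\phi_j(r\nu\underline{y}_j)\,\underline{y}_j\,dr .
\end{equation}

\begin{lemma}\label{lem:R}
(i) If $f\in\cM$, then $\partial f/\partial x\in\cR$, $\partial f/\partial\hat\theta\in\cM$ and $\mu\,\partial f/\partial\mu\in\cM$.

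(ii) For $j\le i$, let $\alpha_{j-1}(\underline{x}_{j-1},\hat\theta,\mu)\in\cM$, $z_j=x_j-\alpha_{j-1}$ and $s_j=\mu z_j$. Then $\underline{y}_i$ is a smooth function of $(\underline{s}_i,\hat\theta,\nu)\in\mathbb{R}^i\times\mathbb{R}^q\times[0,1]$. Each $f(\underline{x}_i,\hat\theta,\mu)\in\cM$, written in the variables $(\underline{z}_i,\hat\theta,\mu)$, satisfies $f=[f]\underline{z}_i$, and its \emph{mean-value factor}
\begin{equation}\label{mv}
[f]=\int_0^1\pd{f}{\underline{z}_i}(r\underline{z}_i,\hat\theta,\mu)\,dr
\end{equation}
is regular.
\end{lemma}

\textit{Proof:} (i) Write $f=\nu F(y,\hat\theta,\nu)$, with $F$ smooth and zero at $y=0$. The three derivatives are $F_y$, $\nu F_{\hat\theta}$ and $\nu(F_yy-\nu F_\nu-F)$.

(ii) Solve $y_j=s_j+\mu\alpha_{j-1}$ successively for $j=1,\dots,i$. The solution is smooth and vanishes at $\underline{s}_i=0$. Hence $\mu f=G(\underline{s}_i,\hat\theta,\nu)$, with $G$ smooth and zero at $\underline{s}_i=0$. This gives $f=[f]\underline{z}_i$, and $[f]=\int_0^1G_{\underline{s}_i}(r\underline{s}_i,\hat\theta,\nu)\,dr$ is regular. \hfill$\blacksquare$

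\section{The Basic Ideas}\label{sec:idea}

\subsection{One gain law for both control problems}
Take $\dot x=b(t)u+\theta(t)x^2$ and $s=\mu x$. With $k>0$, let
\begin{gather*}
u=g(\xi)\kappa x,\qquad \dot\xi=\kappa s^2,\qquad \dot{\hat\theta}=xs^2,\\
\kappa=k+\lambda+\tfrac12(1+\hat\theta^2x^2)+\tfrac{\delta}{2}(1+x^2).
\end{gather*}
Whatever $g$ is, $V=\frac12s^2+\frac12(\hat\theta-\ell)^2$ satisfies
\[
\begin{aligned}
\dot V&=\big(\lambda+\hat\theta x+(\theta-\ell)x\big)s^2+bg(\xi)\dot\xi\\
&\le-ks^2+\big(1+bg(\xi)\big)\dot\xi .
\end{aligned}
\]
For admissible $g$, the function $V-H(\xi)$ does not increase. Since $V\ge0$, the variable $\xi$ cannot reach a point where $H$ is very negative. For unknown direction one takes $g=\cN$. For known direction $g(r)=-\sigma r$ will do, and $-g(\xi)$ is then the usual estimate of the reciprocal gain. Its interpretation as an estimate is never needed.

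\subsection{Treating the growing weight by compactness}
In higher dimensions the feedback itself contains $\mu$. For example, $\phi_1=x_1^2$ produces a multiple of $\mu^2x_1^5$ at the second step. In the variables \eqref{scale} this is $\nu^3y_1^5$, which is smooth at $\nu=0$. Lemma \ref{lem:R} says that backstepping preserves this property. Since $\nu$ stays in $[0,1]$, no such term has to be computed.

\section{Main Results}\label{sec:main}

We first recall the design of \cite{YWZS}. Fix $k_1,\dots,k_n>0$, $\epsilon_\psi>0$ and a symmetric positive definite $\Gamma$. Starting from $\alpha_0=z_0=0$, define the following functions of $(\underline{x}_i,\hat\theta,\mu)$ for $i=1,\dots,n$:
\begin{align}
z_i&=x_i-\alpha_{i-1},\qquad s_i=\mu z_i,\qquad a_i=\pd{\alpha_{i-1}}{\hat\theta},\label{z}\\
w_i&=\phi_i-\sum_{j<i}\pd{\alpha_{i-1}}{x_j}\phi_j,\qquad
\tau_i=\sum_{j\le i}\mu w_js_j,\label{w}\\
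\psi_i&=z_{i-1}+w_i^\top\hat\theta-\sum_{j<i}\pd{\alpha_{i-1}}{x_j}x_{j+1}
-\lambda\mu\pd{\alpha_{i-1}}{\mu}\nonumber\\
&\quad-a_i\Gamma\tau_i-\sum_{j<i}s_j\,\mu a_j\Gamma w_i,\label{psi}\\
\zeta_i&=\lambda+\frac1{2\epsilon_\psi}+\frac\delta2\big(|W_i|^2+n+1-i\big),\label{zeta}\\
\alpha_i&=-(k_i+\zeta_i)z_i-\psi_i\qquad(i<n),\label{alpha}
\end{align}
and finally
\begin{equation}\label{kappa}
\kappa=k_n+\zeta_n+\tfrac12\epsilon_\psi|\bar\psi|^2>0 .
\end{equation}
Here $w_i=W_i^\top\underline{z}_i$ and $\psi_n=\bar\psi^\top z$. We take the mean-value factors $W_i^\top=[w_i]$ and $\bar\psi^\top=[\psi_n]$, or any other regular factors.

\begin{remark}\label{rem:conv}
Our $\psi_n$ is the $\psi$ of \cite{YWZS}. We have corrected the summation index in $\tau_i$ and restored the $\Gamma$ before $\tau_n$ in $\psi$, which is missing from the definition there but present in the proof. In \cite[Remark 4]{YWZS} the mean value theorem is applied term by term. With \eqref{mv}, this builds $W_i$ by sums and products from smooth functions of $x$, the derivatives $\partial\alpha_{i-1}/\partial x_j$ and the factors $[\underline{x}_j]$. That choice is regular, so it is covered. Some convention on the factors is necessary; see Remark \ref{rem:factor}.
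\end{remark}

Both theorems are cases of the next statement.

\begin{proposition}\label{prop}
Let Assumption \ref{A1} hold and let $g$ be admissible for $b$. Apply to \eqref{plant} the design \eqref{z}--\eqref{kappa} with
\begin{equation}\label{law}
u=g(\xi)\kappa z_n,\qquad \dot\xi=\kappa s_n^2,\qquad \dot{\hat\theta}=\Gamma\tau_n .
\end{equation}
For all $x(0)$, $\hat\theta(0)$ and $\xi(0)\ge0$, the solution exists on $[0,\infty)$ and
\begin{equation}\label{decay}
|x(t)|+|u(t)|\le Ne^{-\lambda t},\qquad t\ge0,
\end{equation}
with $N$ uniform over bounded sets of initial data. The signals defined in \eqref{z}--\eqref{law}, as well as $W_i$ and $\bar\psi$, are bounded, and $\hat\theta$ and $\xi$ have finite limits.
\end{proposition}

\textit{Proof:} \emph{Step 1: the controller is regular.}
Suppose that $\alpha_0,\dots,\alpha_{i-1}\in\cM$, as is true for $i=1$. By Lemma \ref{lem:R}(i), $z_j,a_j,w_j\in\cM$ for $j\le i$. Thus $s_j,\mu a_j,\tau_i\in\cR$, and every term of \eqref{psi} is in $\cM$. By Lemma \ref{lem:R}(ii), $[w_i]$ and $[\psi_i]$ are regular. Hence $\zeta_i\in\cR$, which gives $\alpha_i\in\cM$ if $i<n$ and $\kappa\in\cR$ if $i=n$. By induction, all functions defined in \eqref{z}--\eqref{kappa} are regular.

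\emph{Step 2: a nonincreasing function.}
Work on the maximal interval $[0,T)$ and write $x_{n+1}=bu$. Differentiating $z_i$ and using \eqref{psi}, we get
\[
\begin{aligned}
\dot z_i={}&x_{i+1}+\psi_i-z_{i-1}+w_i^\top(\theta-\hat\theta)\\
&+\mu^2\sum_{j<i}(a_j\Gamma w_i)z_j-\mu^2\sum_{j>i}(a_i\Gamma w_j)z_j,
\end{aligned}
\]
where $x_{i+1}+\psi_i=z_{i+1}-(k_i+\zeta_i)z_i$ for $i<n$. In $\sum_iz_i\dot z_i$ the products of neighboring $z$'s telescope, and the two double sums cancel on exchanging $i$ and $j$. Therefore
\[
V=\tfrac12|s|^2+\tfrac12(\hat\theta-\ell)^\top\Gamma^{-1}(\hat\theta-\ell)
\]
satisfies
\begin{equation}\label{dV}
\begin{aligned}
\dot V={}&-\sum_{i<n}(k_i+\zeta_i)s_i^2+bg(\xi)\dot\xi\\
&+\lambda|s|^2+\tau_n^\top(\theta-\ell)+s_n\bar\psi^\top s .
\end{aligned}
\end{equation}
Since $\tau_n=\sum_is_iW_i^\top\underline{s}_i$ and $\sum_i|\underline{s}_i|^2=\sum_i(n+1-i)s_i^2$, Young's inequality gives
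\begin{align}
|\tau_n|&\le\frac12\sum_{i}\big(|W_i|^2+n+1-i\big)s_i^2,\label{tau}\\
s_n\bar\psi^\top s&\le\frac{\epsilon_\psi}2|\bar\psi|^2s_n^2+\frac{|s|^2}{2\epsilon_\psi}.\nonumber
\end{align}
By Assumption \ref{A1}, \eqref{zeta} and \eqref{kappa}, the second line of \eqref{dV} is at most $\sum_{i<n}\zeta_is_i^2+(\kappa-k_n)s_n^2$. Put $k=\min_ik_i$. As $\dot\xi=\kappa s_n^2\ge0$, \eqref{adm} yields
\[
\dot V\le-k|s|^2+\big(1+bg(\xi)\big)\dot\xi\le-k|s|^2+H'(\xi)\dot\xi .
\]
With $E_0=V(0)-H(\xi(0))$, integration gives
\begin{equation}\label{key}
0\le V(t)+k\int_0^t|s|^2\le E_0+H(\xi(t)),\qquad t<T.
\end{equation}

\emph{Step 3: compactness.}
Choose $R>\xi(0)$ with $H(R)<-E_0$. By \eqref{key}, $\xi$ never equals $R$, so it stays in $[0,R]$. Then \eqref{key} bounds $V$ and $\int_0^T|s|^2$. Thus $(s,\hat\theta,\nu,\xi)$ stays in a compact set, and by Lemma \ref{lem:R}(ii) so does $(y,\hat\theta,\nu,\xi)$. One $R$ and one compact set serve for any bounded set of initial data.

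In particular $(x,\hat\theta,\xi)$ is bounded, so $T=\infty$. Every regular function is bounded along the solution, and so is $g(\xi)$. By Step 1 this bounds all the listed signals, and \eqref{decay} follows from $x=\nu y$ and $u=\nu g(\xi)\kappa s_n$. Finally, $\xi$ is monotone and bounded, and $\dot{\hat\theta}=\Gamma\tau_n$ is integrable by \eqref{tau}. Hence both converge. \hfill$\blacksquare$

\subsection{Adaptive control with known control direction}

\begin{theorem}[{\cite[Theorem 1]{YWZS}}]\label{thm1}
Let Assumptions \ref{A1} and \ref{A2} hold. Apply to \eqref{plant} the design \eqref{z}--\eqref{kappa}, with mean-value or other regular factors, and
\[
u=\hat\rho\bar u,\quad \bar u=-\kappa z_n,\quad
\dot{\hat\rho}=-\gamma_\rho\sigma\mu s_n\bar u,\quad \dot{\hat\theta}=\Gamma\tau_n,
\]
where $\gamma_\rho>0$ and $\sigma\hat\rho(0)\ge0$. For all $x(0)$ and $\hat\theta(0)$, the solution exists on $[0,\infty)$ and satisfies \eqref{decay}. All controller signals and update rates are bounded, and $\hat\theta$ and $\hat\rho$ have finite limits.
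\end{theorem}

\textit{Proof:} Put $\xi=\sigma(\hat\rho-\hat\rho(0))/\gamma_\rho$. The controller becomes \eqref{law} with $\xi(0)=0$ and $g(r)=-\hat\rho(0)-\sigma\gamma_\rho r$, and $\hat\rho=-g(\xi)$. Since $b(t)g(r)\le-\underline b\gamma_\rho r$, condition \eqref{adm} holds with $H(r)=r-\underline b\gamma_\rho r^2/2$. Apply Proposition \ref{prop}. \hfill$\blacksquare$

\begin{remark}
The condition $\hat\theta(0)\ge0$ of \cite{YWZS} is not needed. If $|b|\le\bar b$, the sign condition on $\hat\rho(0)$ can be dropped too: add $\bar b|\hat\rho(0)|r$ to $H$.
\end{remark}

\begin{remark}\label{rem:factor}
Theorem \ref{thm1} is false for factors with arbitrary smooth dependence on $\mu$. Take $n=2$, $\phi_i=0$, $W_i=0$, $b=1$ and $x(0)\ne0$. Then $\bar\psi^\top=[\psi_2]+m(\mu)[z_2,-z_1]$ is a factor of $\psi_2$ for every smooth $m$. With $c=k_1+\zeta_1$ we have $\dot z_2=(c-\hat\rho\kappa)z_2-c^2z_1$. Since $z\ne0$ by uniqueness, $z_2$ vanishes on no interval. Build $m$ from successive disjoint bumps, the $j$th starting at a time $t_j\ge j$ with $z_2(t_j)\neq0$. Choose its height large, and then its width so small that $(z,\hat\rho)$ changes arbitrarily little during it. At its peak $|u|=\hat\rho\kappa|z_2|\ge j$, so $u$ is unbounded.
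\end{remark}

\subsection{Adaptive control with unknown control direction}

\begin{theorem}[{\cite[Theorem 2]{YWZS}}]\label{thm2}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $\cN$ be any enhanced Nussbaum function. Apply to \eqref{plant} the design \eqref{z}--\eqref{kappa}, with mean-value or other regular factors, and
\[
u=\cN(\xi)\bar u,\quad \bar u=\kappa z_n,\quad
\dot\xi=\mu s_n\bar u,\quad \dot{\hat\theta}=\Gamma\tau_n .
\]
For all $x(0)$, $\hat\theta(0)$ and $\xi(0)\ge0$, the solution exists on $[0,\infty)$ and satisfies \eqref{decay}. All controller signals and update rates are bounded, and $\hat\theta$, $\xi$ and $\cN(\xi)$ have finite limits.
\end{theorem}

\textit{Proof:} This is Proposition \ref{prop} with $g=\cN$, which is admissible by Lemma \ref{lem:N}. \hfill$\blacksquare$

\begin{remark}
The statement in \cite{YWZS} mentions a limit of $\hat\rho$. This controller has no such variable, and its role is played by $-\cN(\xi)$. In both theorems we also get $s\to0$, as asserted in \cite[Remark 6]{YWZS}. Indeed, $V-H(\xi)$ is monotone and bounded, and $\hat\theta$ and $\xi$ converge. So the integrable function $|s|^2$ has a limit, which must be zero.
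\end{remark}

\subsection{The control objective without adaptation}

Theorems \ref{thm1} and \ref{thm2} concern particular control laws. That the objective can be met at all has a shorter proof under weaker hypotheses. It uses only \eqref{muphi} from the preceding analysis. We combine nonlinear damping without adaptation \cite{KKK} with an oscillating function of the error, in the spirit of \cite{OAB,BIR}.

\begin{theorem}\label{thm3}
There is a smooth function $v(y,\nu)$ on $\mathbb{R}^n\times[0,1]$, with $v(0,\nu)=0$ and depending only on $\lambda$ and the $\phi_i$, that has the following property. Let $\theta$ be bounded, and let $\sigma b(t)\ge\underline b>0$ for all $t$, with $\sigma\in\{-1,1\}$ and $\underline b$ unknown. Then under $u=\nu v(\mu x,\nu)$ every solution of \eqref{plant} exists on $[0,\infty)$ and satisfies \eqref{decay} for some $N$.
\end{theorem}

\textit{Proof:} It suffices to keep $y$ bounded. With $y_{n+1}=bv$,
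\[
\dot y_i=y_{i+1}+\lambda y_i+\mu\phi_i^\top\theta,\qquad \dot\nu=-\lambda\nu,
\]
and $\mu\phi_i$ is smooth in $(\underline{y}_i,\nu)$ by \eqref{muphi}. Put $e_1=y_1$. If $e_i-y_i$ is a smooth function of $(\underline{y}_{i-1},\nu)$, the chain rule gives $\dot e_i=y_{i+1}+[1,\theta^\top]p_i$ for a known smooth vector $p_i(\underline{y}_i,\nu)$. Define recursively
\[
m_i=1+|p_i|^2,\qquad e_{i+1}=y_{i+1}+m_ie_i\quad(i<n),
\]
and set $v=m_ne_n\cos e_n$. Then
\[
\begin{aligned}
\dot e_i&=e_{i+1}+m_i(d_i-e_i)\qquad(i<n),\\
\dot e_n&=m_n(d_n+be_n\cos e_n),
\end{aligned}
\]
where $d_i=[1,\theta^\top]p_i/m_i$ satisfies $|d_i|\le D:=1+\sup_t|\theta(t)|$.

Choose $R>\max\{|e_n(0)|,D/\underline b\}$ with $\cos R=-\sigma$. For $|e_n|$ in a fixed neighborhood of $R$ we have $e_n\dot e_n<0$, so $|e_n|$ never exceeds $R$. If $|e_{i+1}|\le B$, then $e_i\dot e_i<0$ whenever $|e_i|>B+D$, because $m_i\ge1$. Hence $e_{n-1},\dots,e_1$ are bounded in turn. So are $y_1=e_1$ and, in turn, $y_{i+1}=e_{i+1}-m_i(\underline{y}_i,\nu)e_i$. \hfill$\blacksquare$

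\section{Example}\label{sec:ex}

The wing-rock model simulated in \cite{YWZS} has $n=2$, $\phi_1=0$ and $\phi_2=[x_1,x_2]^\top$. We write out the controllers and report no new simulations. With $c=k_1+\lambda+\delta+1/(2\epsilon_\psi)$, the mean-value factors give $\alpha_1=-cx_1$, $|W_2|^2=2+c^2$ and
\[
\bar\psi=\big[1+\hat\theta_1-c(\hat\theta_2+c),\ \hat\theta_2+c\big]^\top .
\]
The coefficient used there satisfies $1.8\le-b(t)\le2.2$. The proofs for the two adaptive controllers differ only in the choice between
\[
H=r-0.9\gamma_\rho r^2\quad\text{and}\quad H=r+2.2I_--1.8I_+ .
\]
The feedback of Theorem \ref{thm3} is $u=\nu m_2e_2\cos e_2$, where
\[
\begin{aligned}
e_2&=y_2+y_1+\lambda^2y_1^3,\\
m_2&=1+|y|^2+\big(\lambda y_2+(1+3\lambda^2y_1^2)(y_2+\lambda y_1)\big)^2 .
\end{aligned}
\]

\section{Conclusion}\label{sec:con}

Both theorems of \cite{YWZS} follow from inequality \eqref{key} and the smoothness of the scaled controller at $\nu=0$. Knowledge of the control direction enters only through the choice of $g$ and $H$. The control objective itself asks only for a bounded scaled state and input, which a memoryless feedback provides. All three controllers use the unbounded weight $e^{\lambda t}$, and we make no claim about measurement noise or nonvanishing disturbances.

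\end{document}
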